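# Islands from Two Lattices: Super-Stability Is Determined by a Pair of Refinements

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences in a two-sided market are known only as partial orders, each strict refinement has its own lattice of stable matchings. The super-stable matchings are those common to all these lattices. Liu, Wang, Etesami and Li group the lattices into islands and stop learning once a single island remains. We ask how many lattices are needed to determine the common part, and show that the answer is two. For arbitrary partial orders on both sides, we construct in polynomial time two refinements whose common stable matchings are exactly the super-stable ones. Their stable matching polytopes intersect in exactly the super-stable polytope. By comparison, order dimension gives four refinements for ties and quadratically many in general. A Helly-type theorem follows: if every two refinements share a stable matching, then all of them do. For online learning, a confidence box either already certifies a matching or contains two markets with no stable matching in common.

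## 1 Introduction

If every two ways of completing a market's partial preferences share a stable matching, must one matching be stable under all of them? The question comes from the island structure of Liu et al. [11]. Their learner enumerates the strict refinements of its current partial orders, builds the lattice of stable matchings of each, and links lattices that intersect. It may stop when all the lattices contain a common matching, which is then *super-stable* in the sense of Irving [9]. The links record pairwise information, whereas the stopping rule concerns exponentially many lattices at once.

There are reasons to expect a gap between the two. A partial order on $n$ partners may require $\lfloor n/2\rfloor$ linear extensions to express it as an intersection [4]. A pair may also block only when two different agents both resolve their uncertainty in its favour. Moreover, two arbitrary lattices intersect badly. Deciding whether they meet is NP-complete [12], their common matchings need not form a sublattice, and their polytopes can intersect in a fractional polytope [6].

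We show that there is no gap. Two well-chosen lattices always have the same intersection as the entire family.

**Literature Comparison:** Spieker [14] describes the super-stable matchings as the intersection of the lattices of *all* refinements, and shows that they form a distributive lattice. Hu and Garg [8] give a rotation poset and a linear description. Polynomial algorithms decide whether a super-stable matching exists [3, 9].

The only general bound we know on the number of refinements needed is the following routine one. Suppose each order on side $A$ is an intersection of $d_A$ linear orders, and each order on side $B$ is an intersection of $d_B$. Give all of $A$ their $i$-th orders and all of $B$ their $j$-th orders. The resulting $d_Ad_B$ refinements suffice.

| Source | Preferences | Refinements used |
|---|---|---|
| Spieker [14]; enumeration in [11] | ties or partial orders | all |
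| Order dimension | ties | $4$ |
| Order dimension | partial orders, $n$ agents per side | up to $\Theta(n^2)$ |
| **This paper** | **partial orders** | **$2$ (optimal)** |

*Table 1: Refinements whose lattices cut out the super-stable matchings.*

Our construction borrows two devices. An agent keeps a proposal only if it beats every other proposal received, as in [3, 9]. Work proceeds inside a strongly connected set with no outgoing proposal, as in [8]. The new ingredients are a two-colouring of the proposals, under which two fixed linear extensions justify every rejection, and a way to glue such pairs together.

Our contributions are:

- **Two Refinements Suffice:** The super-stable lattice is the intersection of two stable matching lattices, and likewise for the polytopes (Theorem 1).
- **A Pairwise Criterion for One Island:** Pairwise intersection implies a common matching (Corollary 5). Connectivity does not, and neither does intersection of almost all pairs.
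- **A Learning Dichotomy:** On any confidence box, either zero regret is possible without sampling, or two fixed markets force a lower bound on every learner (Theorem 6).

## 2 Preliminaries

**Stability & Matching:** A *market* is a finite bipartite graph $(A\cup B,E)$ of acceptable pairs. Each agent $v$ has a strict partial order $\succ_v$ on its set $E(v)$ of incident edges. The sides may differ in size. Edges are written $(a,b)$ with $a\in A$, and $M(v)$ denotes the edge of a matching $M$ at $v$. Our proofs temporarily add parallel edges, for which the definitions are unchanged.

**Definition (Refinement).** A refinement $P$ chooses a linear extension $>^P_v$ of every $\succ_v$. A matching $M$ is *$P$-stable* if every edge $g\notin M$ has a matched endpoint $v$ with $M(v)>^P_v g$. We then say that $g$ is *dominated* at $v$.

Let $\mathcal L(P)$ be the set of $P$-stable matchings. Identifying matchings with their incidence vectors, put $K(P)=\operatorname{conv}\mathcal L(P)$.

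We use the following classical facts; see [7], and [5] for parallel edges.

- **(F1)** $\mathcal L(P)$ is nonempty, and all its members cover the same agents.
- **(F2)** Let $M,N\in\mathcal L(P)$. On each cycle of $M\triangle N$, all agents of one side prefer $M$ and all agents of the other side prefer $N$. Giving each agent of $A$ the worse of its two edges yields a $P$-stable matching. The same holds for $B$.

### 2.1 Matchings on Partial Orderings

**Definition (Super-Stability).** A matching $M$ is *super-stable* if every edge $g\notin M$ has a matched endpoint $v$ with $M(v)\succ_v g$. Let $\mathcal S$ be the set of super-stable matchings.

An edge violating this condition blocks $M$ in some refinement, so $\mathcal S=\bigcap_P\mathcal L(P)$. An *island* is a set of lattices with a common matching [11]. Thus all the lattices form one island exactly when $\mathcal S\neq\emptyset$.

## 3 Structural Properties & Algorithms

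**Theorem 1 (Two Refinements).** *For every market one can compute, in polynomial time, refinements $P,Q$ such that*
$$\mathcal L(P)\cap\mathcal L(Q)=\mathcal S\qquad\text{and}\qquad K(P)\cap K(Q)=\operatorname{conv}\mathcal S .$$

The first identity follows from the second. One refinement cannot suffice in general, since $\mathcal S$ may be empty.

**Definitions and Notation:** An edge $y$ is *$Q$-tight* if, at both of its endpoints $v$, the relation $y>^Q_v g$ implies $y\succ_v g$. So $Q$ ranks $y$ as low as the partial orders allow. A pair $(P,Q)$ is *good* if every $x\in K(P)\cap K(Q)$ is supported on $Q$-tight edges.

A perfect matching is *$A$-extreme* if it gives every agent of $A$ its greatest edge and every agent of $B$ its least edge. Here greatest and least mean above and below all other incident edges. We define *$B$-extreme* symmetrically, and *extreme* means either. An extreme matching is super-stable, and its edges are tight in every refinement.

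**Lemma 2.** *If $(P,Q)$ is good, then $K(P)\cap K(Q)=\operatorname{conv}\mathcal S$.*

*Proof.* The inclusion $\supseteq$ is clear. Write $x\in K(P)\cap K(Q)$ as a convex combination of $Q$-stable matchings with positive coefficients. Each of them consists of $Q$-tight edges. Its dominations under $Q$ therefore hold in the partial orders, so it is super-stable. ∎

For a perfect super-stable matching $M$, define
$$E^+=\{g=(a,b): M(a)\succ_a g,\ g\succ_b M(b)\},$$
$$E^-=\{g=(a,b): g\succ_a M(a),\ M(b)\succ_b g\}.$$

**Lemma 3 (Gluing).** *Good pairs for the markets restricted to $M\cup E^+$ and $M\cup E^-$ yield, in polynomial time, a good pair for the whole market.* (Proof in §A.1.)

*Sketch of Proof:* Concatenate the orders at $M$. Insert the remaining edges as low as possible in $P$, so that no $P$-stable matching uses them. Insert them as high as possible in $Q$, so that tight edges stay tight.

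**Lemma 4 (Two-Colour Proposals).** *Given a market with an extreme matching, one can compute in polynomial time either a good pair or a perfect super-stable matching that is not extreme.* (Proof in §A.2.)

*Sketch of Proof:* Each proposal has one of two colours, one for each refinement, and a proposer has at most one active proposal of each colour. When incomparable proposals collide, we arrange that their colours differ. The receiver then ranks each above the other in its own colour, which excludes both from every common stable matching.

*Proof of Theorem 1.* **Markets with an extreme matching.** We show by induction on $|E|$ that such a market has a good pair. Apply Lemma 4. If it returns a non-extreme $M$, then $M\cup E^+$ and $M\cup E^-$ are proper subsets of $E$, and $M$ is extreme in each. Induction and Lemma 3 give a good pair. The recursion has depth at most $|E|$. Since $|E^+|+|E^-|\le |E|-|M|$, each level has $O(|E|)$ calls, so the total time is polynomial.

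**General markets.** Take any refinement $P_0$ and any $N_0\in\mathcal L(P_0)$. Let $U$ be the set of agents covered by $N_0$. Enlarge the market in two steps.

1. Join each $v\notin U$ to a new private partner by an edge that $v$ ranks below all of $E(v)$. Call the set of these edges $D$, so that $N_0\cup D$ is perfect.
2. Add a parallel copy $M_0$ of $N_0\cup D$, ranked greatest by side $A$ and least by side $B$.

The enlarged market has the extreme matching $M_0$, hence a good pair $(\hat P,\hat Q)$. Let $P,Q$ be its restrictions to the original market.

Suppose the $P$-stable matchings cover a set other than $U$. Then $K(P_0)\cap K(P)=\emptyset$ by (F1). Hence $\mathcal S=\emptyset$, and we return $(P_0,P)$.

Otherwise we return $(P,Q)$. Let $x\in K(P)\cap K(Q)$. Its degree vector is the indicator of $U$, so the $Q$-stable matchings also cover $U$. Adding $D$ to a $P$-stable matching gives a $\hat P$-stable one, because the edges of $M_0$ are dominated on side $B$. The same holds for $Q$.

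By Lemma 2, $x+\mathbf 1_D$ is therefore a convex combination of super-stable matchings of the enlarged market. Each of them contains $D$ and avoids $M_0$. Edges of $D$ dominate no original edge, so deleting $D$ leaves a member of $\mathcal S$. Thus $x\in\operatorname{conv}\mathcal S$. ∎

### 3.1 Consequences for Lattice Islands

**Corollary 5 (Helly-Type Theorem).** *Let $\mathcal F$ be any family of matchings.*

1. *If every two refinements have a common stable matching in $\mathcal F$, then $\mathcal F$ contains a super-stable matching. In particular, the lattices form one island if and only if they intersect pairwise.*
2. *If $\mathcal S=\emptyset$, one can compute in polynomial time refinements $P,Q$ and edge weights under which every $P$-stable matching is strictly lighter than every $Q$-stable matching.*

*Proof.* For the first part, apply the hypothesis to the pair of Theorem 1. For the second, that pair has disjoint polytopes. By Rothblum [13], $K(P)$ is described by $x\ge0$, $x(E(v))\le1$, and one inequality per edge $g$: the total value on $g$ and on the edges above it at either endpoint is at least $1$. Linear programming duality then gives a strictly separating hyperplane in polynomial time. ∎

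The family $\mathcal F$ may encode forced pairs, forbidden pairs or any budget constraints. The next two examples show that natural weakenings of the pairwise hypothesis fail.

**Example 1 (Connectivity Is Not Enough).** Take the complete $2\times2$ market with no comparison resolved, so that $\mathcal S=\emptyset$. Let side $A$ prefer one perfect matching and side $B$ the other. Both matchings are stable in this refinement, so its lattice meets every other lattice.

The intersection graph is thus connected, with diameter two. Consequently the connected components computed in the appendix of [11] can be strictly coarser than islands with a common matching. Reversing every order also leaves both matchings stable, so a refinement and its reverse need not satisfy Theorem 1.

**Example 2 (Almost All Pairs Are Not Enough).** Let $n$ be even, and take agents $a_i,b_j$ for $i,j\in\mathbb Z_n$. Give $(a_i,b_j)$ the level $j-i\in\{0,\dots,n-1\}$. In the base profile, side $A$ prefers low levels and side $B$ prefers high levels.

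The stable matchings are exactly the level sets $N_0,\dots,N_{n-1}$. Each is clearly stable. Conversely, suppose $a_i$ has the largest level $t\ge1$ used by a stable matching. Then $b_{i+t-1}$ must have level $t$, so $a_{i-1}$ does too, and so on around the cycle.

Now let $a_0$ and $b_0$ each tie levels $2k$ and $2k+1$, for every $k$. Assign to $N_t$ the tie containing level $t$, at $a_0$ for even $t$ and at $b_0$ for odd $t$. Then $N_t$ is stable whenever its tie is broken as in the base profile, and unstable when that tie alone is reversed.

Hence $\mathcal S=\emptyset$. Yet two independent uniform refinements share a stable matching with probability at least $1-(3/4)^n$. Also, the base profile and its $n$ single reversals have no common stable matching, although any $n-1$ of these profiles do. So Corollary 5 fails for arbitrary subfamilies of refinements.

## 4 Online Learning

**Feedback Mechanism:** Each agent $v$ has distinct unknown Bradley–Terry log-scores $\gamma_{v,e}$ for $e\in E(v)$. A comparison of $e$ and $f$ at $v$ returns $e$ with probability $1/(1+\exp(\gamma_{v,f}-\gamma_{v,e}))$, independently of the past. In each round the learner plays a matching and then requests at most $q$ comparisons. As in [11], regret counts the rounds in which the matching is unstable.

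**Confidence Boxes:** Suppose each $\gamma_{v,e}$ is known to lie in a nonempty open interval $(\ell_{v,e},u_{v,e})$ of length at most $w$. This box defines a market, with $e\succ_v f$ exactly when $\ell_{v,e}\ge u_{v,f}$.

**Theorem 6 (Dichotomy).** *If this market has a super-stable matching, zero regret is achievable throughout the box without comparisons. Otherwise the box contains score vectors $\gamma^1,\gamma^2$ with no common stable matching, and:*

1. *Every learner has expected regret at least $\frac14\min\{T,\,1/(qw^2)\}$ over $T$ rounds on one of them.*
2. *Let $0<\eta<1/2$. Any procedure that stops almost surely and outputs a stable matching with probability at least $1-\eta$ on both uses, on each, at least $2\,\mathrm{kl}(1-\eta,\eta)/w^2$ comparisons in expectation.*

Here $\mathrm{kl}$ is the binary relative entropy. (Proof in §B.)

Super-stability is used as a sufficient certificate in [2, 11], and its connection with certain stability is studied in [1]. Basu [2] also proves an instance-dependent regret lower bound. Theorem 6 supplies a converse for every individual box. If the certificate fails, even a randomised guess cannot be stable with probability above $1/2$ throughout the box.

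## 5 Conclusion

Whatever the dimension of the agents' partial orders, two refinements determine the super-stable matchings and their polytope. A single island is therefore equivalent to a complete intersection graph. Our proof covers one-to-one bipartite markets, and leaves capacities and roommates open.

A further question concerns several islands. Let $\tau$ be the least number of islands covering all lattices, and $\nu$ the largest number of pairwise disjoint lattices. We have shown that $\nu=1$ implies $\tau=1$. We do not know whether $\tau$ is bounded by a function of $\nu$.

## A Algorithmic Theory

### A.1 Proof of Lemma 3

**Construction:** Let $(P^+,Q^+)$ and $(P^-,Q^-)$ be the given pairs, and put $E'=M\cup E^+\cup E^-$. At each agent $v$, the edges of $E^+$ and of $E^-$ lie on opposite sides of $M(v)$ in $\succ_v$. Concatenating the orders at $M(v)$ therefore gives refinements $P',Q'$ of the market on $E'$. Every new comparison already holds in $\succ_v$. So edges that are $Q^+$-tight or $Q^-$-tight are $Q'$-tight, and these include the edges of $M$.

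At each agent $v$, insert the edges $g\notin E'$ one at a time:

- To obtain $Q$, place $g$ directly below its lowest already placed $\succ_v$-superior, or at the top if there is none.
- To obtain $P$, place $g$ directly above its highest already placed $\succ_v$-inferior, or at the bottom if there is none.

By transitivity, both rules produce linear extensions.

The first rule preserves tightness. Suppose a tight edge $y$ lies above the new edge $g$. Then $y$ equals or lies above a superior $s$ of $g$, so $y\succeq_v s\succ_v g$.

Dually, the second rule preserves the following property, which holds for $P'$:
$$g>^P_v M(v)\ \Longrightarrow\ g\succ_v M(v).\tag{1}$$

**The Pair Is Good:** Let $N\in\mathcal L(P)$ and $g\in N\setminus M$. By (F2) and (1), $g\succ_v M(v)$ at one endpoint $v$. Since $M$ is super-stable, $M(v')\succ_{v'} g$ at the other endpoint $v'$. Hence $g\in E^+\cup E^-$. So every $x\in K(P)\cap K(Q)$ is supported on $E'$.

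Fix such an $x$ and let $R\in\{P,Q\}$. Write $x$ as a convex combination of $R$-stable matchings $N\subseteq E'$. By (F2), the matching
$$N^+=(N\cap E^+)\cup\{M(a):a\in A,\ N(a)\notin E^+\}$$
is $R$-stable. It is therefore $R^+$-stable in the market on $M\cup E^+$.

The corresponding combination of the $N^+$ equals $x$ on $E^+$ and equals $1-x(E^+\cap E(a))$ on $M(a)$. It does not depend on $R$, so it lies in $K(P^+)\cap K(Q^+)$. Every edge of $E^+$ in the support of $x$ is thus $Q^+$-tight, and hence $Q$-tight. The argument for $E^-$ is symmetric. ∎

### A.2 Proof of Lemma 4

By symmetry, assume the given matching $M_0$ is $A$-extreme. Put $F=E\setminus M_0$ and $F(v)=F\cap E(v)$. The algorithm records constraints on two refinements $R^1,R^2$. We call the indices $1$ and $2$ *colours*.

**Edge States:** Each edge of $F$ starts *fresh*, may become *pending*, and may then become *delivered*. A delivered edge at $b\in B$ is *live* if it is $\succ_b$-above every other delivered edge at $b$. Otherwise it is *dead*, and it remains dead. An edge is *active* if it is pending or live. Every non-fresh edge $h$ has a colour $c(h)$.

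**Constraints on Side $A$:** Each $a\in A$ has a list for each colour $i$, initially $(M_0(a))$. This list will be the top segment of $a$'s order in $R^i$. There are three operations on an edge $h\in F(a)$.

- To *list* $h$ in colour $i$, append to that list all edges $g\succeq_a h$ not yet on it, in an order compatible with $\succ_a$.
- To *propose* a fresh $h$ in colour $i$, make it pending, set $c(h)=i$, and list it in colour $i$.
- To *switch* an active $h$, change its colour and list it in the new colour. It also stays on the old list.

**Constraints on Side $B$:** An *arc* $g\to h$ of colour $i$, between two edges at $b$, requires $b$ to rank $g$ above $h$ in $R^i$.

A pending edge $h$ at $b$ is *plain* if it is $\succ_b$-above all delivered edges at $b$, or $\succ_b$-below one of them. Otherwise some maximal delivered edge at $b$ is incomparable with $h$. Choose one by a fixed rule and call it the *rival* of $h$. If $b$ has a live edge, the rival must be that edge.

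A pending edge is *ready* if it is plain or its colour differs from its rival's. To *deliver* a ready edge $h$, mark it delivered. If $h$ has a rival $g$, also add the arc $g\to h$ of colour $c(g)$ and the arc $h\to g$ of colour $c(h)$. In that case $g$ and $h$ are now both dead, and both are maximal among the delivered edges at $b$.

**Clusters:** The agents are partitioned into *clusters*, initially the pairs of $M_0$. Clusters may be merged or marked *frozen*. A pending edge $(a,b)$ *leaves* the cluster of $a$ if $b$ lies outside it.

**Algorithm 1 (Two-Colour Proposals).** Repeat the following while some cluster is unfrozen.

If a pending edge leaves every unfrozen cluster, perform Step 0.

0. If one of these edges enters a frozen cluster, freeze the cluster it leaves. Otherwise these edges form a directed cycle through unfrozen clusters; merge the clusters on one such cycle.

Otherwise, choose an unfrozen cluster $C$ that no pending edge leaves, and perform the first applicable step below. Here $a$ ranges over $A\cap C$.

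1. Some $a$ has a pending edge $h$ and no live edge. Switch $h$ if it is not ready, then deliver it.
2. Some $a$ has a fresh edge and no active edge. Propose a $\succ_a$-maximal fresh edge in colour 1.
3. For some $a$, every edge of $F(a)$ is dead. Freeze $C$.
4. Some pending edge in $C$ is ready. Deliver it.
5. Some edge $h$ in $C$ is pending. Let $g=(a',b)$ be its rival. Switch $g$ and deliver $h$. If $a'$ has a pending edge $h'$, then switch $h'$ and deliver it.
6. Some $a$, with live edge $e$, has a fresh edge that is not $\succ_a$-below $e$. Propose a $\succ_a$-maximal such edge in the colour other than $c(e)$.
7. Stop. Output the matching $M$ formed by the live edges in $C$ and the edges of $M_0$ outside $C$.

Each step before termination advances an edge, merges clusters, or freezes a cluster. There are therefore $O(|E|)$ steps.

**The Steps Are Well Defined:** We check that the following invariants hold between steps.

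- **(I1)** Both ends of a delivered edge lie in one cluster.
- **(I2)** Every $\succ_a$-superior in $F$ of a non-fresh edge at $a$ is dead. Consequently no list contains a fresh edge.
- **(I3)** The active edges of an agent $a\in A$ have distinct colours, and each appears only on the list of its own colour.

Invariant (I1) holds because deliveries take place inside $C$.

If Steps 1–3 do not apply, every agent of $A\cap C$ has a live edge. These edges stay in $C$, each agent of $B$ has at most one, and $|A\cap C|=|B\cap C|$. So in Steps 4–7 the live edges form a perfect matching of $C$.

In Step 5 no pending edge of $C$ is ready. Thus $g$ is live and $c(g)=c(h)$, so switching $g$ makes $h$ ready. Suppose $h'$ exists. It is unique by (I3). At the start of the step its rival $g'$ is live, and
$$c(g')=c(h')\ne c(g)=c(h).$$
Hence $h'\ne h$ and $g'\ne g$. Distinct live edges have distinct ends in $B$, so delivering $h$ does not change the rival of $h'$. Switching $h'$ then makes it ready.

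For (I2), only new proposals need checking. In Step 2, the superiors in $F$ of the proposed edge are neither fresh nor active. In Step 6, such a superior is neither $e$ nor below $e$, so by maximality it is not fresh. It is not active either, since $e$ is the only active edge of $a$.

For (I3), a new proposal takes a colour that no active edge of its proposer has. By (I2), listing an edge appends no other active edge. Finally, every switched edge dies within the same step.

**The Constraints Are Consistent:** Each list enumerates an upward-closed set in an order compatible with $\succ_a$. It therefore extends to a linear extension of $\succ_a$.

Arcs join dead edges, whose colours never change again. So an arc of colour $i$ has a tail of colour $i$ and a head of the other colour.

Suppose that $\succ_b$ together with the arcs of colour $i$ at $b$ contains a directed cycle. Let $g\to h$ be the most recently added arc on the cycle. Let $f$ be the head of the preceding arc on the cycle, where $f=h$ if there is only one arc. Then $f\succeq_b g$, and $f\ne g$ because their colours differ. But just after $g\to h$ was added, $f$ had been delivered and $g$ was maximal among the delivered edges at $b$. This is a contradiction.

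Topological sorting therefore gives refinements $R^1,R^2$ that satisfy all the recorded constraints.

**Dead Edges Vanish:** Fix $x\in K(R^1)\cap K(R^2)$ and put $t(v)=x(F(v))$. Call a listing of $h$ *safe* if $x$ vanishes on every edge of $F$ that precedes $h$ on that list. If $h=(a,b)$ is safely listed in colour $i$, then
$$t(b)\ \ge\ t(a)+\sum_{g\in F(b):\ h>^{R^i}_b g}x_g .\tag{2}$$

To see this, write $x$ as a convex combination of $R^i$-stable matchings $N$ with positive coefficients. They are perfect by (F1). Those with $N(a)\ne M_0(a)$ have total coefficient $t(a)$. In each of these, safety forces $N(a)$ to equal $h$ or lie below it. Stability then forces $N(b)$ to equal $h$ or lie above it. Since $M_0(b)$ is least, $N(b)\in F$, which gives (2).

We now prove three statements together, by induction on the steps:

- **(a)** Every listing is safe.
- **(b)** $t$ is constant on each cluster, and zero on frozen clusters.
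- **(c)** $x$ vanishes on dead edges.

*Proof of (b).* By (2), $t(a)\le t(b)$ for each pending edge $(a,b)$. This justifies both cases of Step 0. In Step 3, $t(a)=0$ by (c). The other steps do not change the clusters.

*Proof of (a).* Except in Step 5 when $h'$ exists, (I2) and (I3) show that all edges of $F$ preceding the listed edge were dead before the step. So (c) applies.

In the remaining case, $g$ is listed after $h'$ on one list, and $h'$ is listed after $g$ on the other. The edges $g'$ and $h$ keep their colours in this step, were safely listed earlier, and lie inside $C$. The final orders obey the arcs $g'\to h'$ and $h\to g$. Applying (2) to $g'$ and to $h$, and using (b), gives $x_{h'}=x_g=0$. All other preceding edges of $F$ were already dead. Both new listings are therefore safe.

*Proof of (c).* When an edge $e$ at $b$ dies, there is a delivered edge $f$ at $b$ with either $f\succ_b e$ or an arc $f\to e$. In both cases $b$ ranks $f$ above $e$ in $R^{c(f)}$. By (a), $f$ is safely listed in colour $c(f)$. By (I1) and (b), $t$ agrees at the two ends of $f$. So (2) gives $x_e=0$.

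**The Output:** If the algorithm ends with all clusters frozen, then $t\equiv0$ by (b). Thus $x$ is supported on $M_0$. Since $x$ was arbitrary, $(R^1,R^2)$ is good.

Otherwise it outputs a perfect matching $M$ in Step 7. Consider any edge $g=(a,b)\notin M$.

- If $a\notin C$, then $M(a)=M_0(a)\succ_a g$.
- If $a\in C$ and $g$ is fresh, then $M(a)\succ_a g$, because Step 6 does not apply.
- If $a\in C$ and $g$ is delivered or belongs to $M_0$, then $b\in C$, and its live edge satisfies $M(b)\succ_b g$.

No agent of $A\cap C$ has a pending edge, so these cases are exhaustive and $M$ is super-stable. If $M$ is not extreme, we return it.

If $M$ is extreme, it is $B$-extreme, since $M\ne M_0$. So $M(a)$ is least for every $a\in A$. An agent $a\notin C$ then has only the edge $M_0(a)$. For $a\in C$, every edge of $F(a)\setminus M$ is superior to the live edge $M(a)$, and so is dead by (I2). By (c), $x$ is supported on $M_0\cup M$. The edges of these two extreme matchings are tight, so $(R^1,R^2)$ is good. ∎

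## B Learning Theory

### B.1 Proof of Theorem 6

Every score vector in the box induces a refinement. Playing a super-stable matching therefore incurs no regret.

**Realising Refinements:** Conversely, every refinement is induced by a score vector in the box. Suppose it ranks $e_1>\dots>e_d$ at some agent, and that these edges have intervals $(\ell_j,u_j)$. Then $u_j>\ell_k$ for all $k\ge j$. For small $\varepsilon>0$, the scores
$$\gamma_j=\max_{k\ge j}\ell_k+(d+1-j)\varepsilon$$
decrease strictly and lie in their intervals.

If $\mathcal S=\emptyset$, let $\gamma^1,\gamma^2$ induce the pair $P,Q$ of Theorem 1. Then $\mathcal L(P)\cap\mathcal L(Q)=\emptyset$.

**Information per Comparison:** The log-odds of any comparison differ by at most $2w$ between $\gamma^1$ and $\gamma^2$. The function $\log(1+e^z)$ has second derivative at most $1/4$. Hence one comparison has relative entropy at most $(2w)^2/8=w^2/2$, in either direction.

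**Regret:** By the chain rule and Pinsker's inequality, the two laws of the matching $M_s$ played in round $s$ have total variation distance at most $\frac w2\sqrt{q(s-1)}$. Whenever $s-1\le1/(qw^2)$, disjointness of the lattices gives
$$\Pr\nolimits_1[M_s\notin\mathcal L(P)]+\Pr\nolimits_2[M_s\notin\mathcal L(Q)]\ \ge\ \tfrac12 .$$
At least $\min\{T,1/(qw^2)\}$ rounds satisfy this condition. Summing over them proves the first bound.

**Sample Complexity:** By [10, Lemma 1], the expected total relative entropy of the samples drawn up to an almost surely finite stopping time is at least $\mathrm{kl}(\Pr_1[\mathcal E],\Pr_2[\mathcal E])$, for any event $\mathcal E$ determined by that time. Let $\mathcal E$ be the event that the output lies in $\mathcal L(P)$. Then $\Pr_1[\mathcal E]\ge1-\eta$ and $\Pr_2[\mathcal E]\le\eta$. This proves the second bound for $\gamma^1$, and the argument for $\gamma^2$ is symmetric. ∎
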